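# Evenly Spaced Chains and Exact Worst-Case Comparisons of Process Flexibility Designs with Margin Differentials

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A firm with high-margin and low-margin products must choose their order around a flexibility chain. Wang, Wang and Zhang (2020) proved that alternation gives the best long chain in the worst case when the two groups have equal size. They left open a necessary and sufficient condition for one design to be more robust than another.

**Academic/practical relevance:** A product line need not split in half. We solve the long chain ordering problem for every split, and we supply the missing condition.

**Methodology:** We combine linear programming duality with a Euclidean recursion on cyclic sequences and a lattice argument.

**Results and managerial implications:** Take $n$ unit-capacity plants and $n$ products, of which $1\le h\le n-1$ have margin $P_H$ and the rest have margin $P_L<P_H$. Let the uncertainty set be symmetric within each margin class. Spacing the high-margin products as evenly as possible is worst-case optimal among long chains when $h\le n/2$, and among $k$-chains when $h\le n/k$. For every $h$, even spacing has the smallest maximal regret among long chains. This regret is zero if $h\le n/2$, $h=n-1$ or $(n,h)\in\{(5,3),(7,4)\}$, and is exactly $\min\{P_L,P_H-P_L\}$ otherwise. Even spacing also maximizes expected profit among $k$-chains, for all $h$ and $k$, when demands are independent, identically distributed within classes, and likelihood-ratio ordered between classes. For general systems with any number of margins, a convex envelope of the dual margin group index decides worst-case dominance exactly over uncertainty sets with class-wise symmetric perturbations.

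*Key words:* Process flexibility; long chain; robust optimization; maximally even sequences.

## 1. Introduction

A manufacturer usually fixes which plants can build which products long before it observes demand. Jordan and Graves (1995) showed that a sparse assignment can perform nearly as well as full flexibility if it links plants and products in one cycle, the *long chain*. When products are identical, their order around this cycle is irrelevant. When margins differ it matters, since neighboring products draw on the same plant.

Wang, Wang and Zhang (2020), henceforth WWZ, developed a worst-case theory for this setting, based on their Dual Margin Group Index (DMGI). Their Theorem 2 gives one sufficient condition and one weaker necessary condition for a design to be more robust than another, and they ask whether the gap can be closed. Their Theorem 3 shows that the alternate long chain is the best long chain when exactly half of the products have the high margin. For other settings they give numerical evidence that the high-margin products should be spread out.

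This paper makes that recommendation precise for two margins, proves it for every split, and finds where it stops being exactly true.

### 1.1. Main Results and Contributions

In Section 3 we close the gap in WWZ's comparison theorem. For any numbers of plants, products and margins, one design dominates another over all uncertainty sets with class-wise symmetric perturbations if and only if a convex envelope of its DMGI is at least as large (Theorem 1). The proof is a short duality argument. Two examples show that neither of WWZ's conditions is exact.

Section 4 contains the main results. They concern $n$ unit-capacity plants, $n$ products of which $h$ have the higher of two margins, and uncertainty sets symmetric within each class.

- If $h\le n/k$, the evenly spaced $k$-chain is worst-case optimal among all $k$-chains (Theorem 2). WWZ's Theorem 3 is the case $k=2$, $h=n/2$. We also drop their assumption that the uncertainty set is a product over classes.
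- For $k=2$ and every $h$, the evenly spaced chain minimizes the maximal regret among long chains, and we compute that regret (Theorem 3). In particular, a long chain that is optimal for all these uncertainty sets exists if and only if $h\le n/2$, $h=n-1$, or $(n,h)\in\{(5,3),(7,4)\}$.

In Section 5 we prove that even spacing maximizes expected profit among $k$-chains for all $h$ and $k$. Here demands are independent, each class has one demand distribution, and the two distributions are equal or likelihood-ratio ordered (Theorem 4). WWZ compare the average performance of chains only by simulation.

### 1.2. Literature Review

The closest work is WWZ, whose model and index we use. Their index extends the plant cover index of Simchi-Levi and Wei (2015), who treat a single margin. Van Mieghem (1998) showed that margin differentials affect the value of flexibility. For the sales objective, chains are analyzed by Simchi-Levi and Wei (2012), Wang and Zhang (2015) and Désir et al. (2016), and Li et al. (2026) prove the asymptotic optimality of random regular designs. These four papers do not consider the order of unlike products in a chain.

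The sequences we use are the maximally even sets of Clough and Douthett (1991), also called balanced or Christoffel words. Their recursive structure, which follows Euclid's algorithm, is classical (see Demaine et al. 2009). Bushaw et al. (2024) study their extremal properties through majorization. We have not found our key inequality, Lemma 1, in this literature. One step of its proof uses the queueing recursion of Lindley (1952).

Hajek (1985) and Altman et al. (2000) proved that such sequences minimize multimodular costs in queueing control. Theorem 4 follows their approach, and what is new there is that expected chain profit has the required lattice property. Its last step, a minimum over translates, is borrowed from Aubry–Mather theory (Aubry and Le Daeron 1983).

## 2. Model

There are $m$ plants with capacities $C_j$ and $n$ products with margins $p_i\in\{P_1,\dots,P_T\}$, where $0=P_0<P_1<\dots<P_T$. The *class* $S_t$ consists of the products with margin $P_t$. A design $\mathcal A$ is a set of product–plant pairs. Its profit at demand $d\in\mathbb R^n_+$ is

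$$g(\mathcal A,d)=\max\Big\{\sum_{(i,j)\in\mathcal A}p_ix_{ij}:\ \sum_jx_{ij}\le d_i,\ \sum_ix_{ij}\le C_j,\ x\ge0\Big\}.$$

### 2.1. Notation

For a vector $x$ and an index set $X$, write $x(X)=\sum_{i\in X}x_i$. Let $N(X)$ be the set of plants joined to some product in $X$. Let $G$ be the group of permutations of the products that preserve every class.

### 2.2. Robust Measures

For a nonempty compact set $U\subset\mathbb R^n_+$, let $R^g(\mathcal A,U)=\min_{d\in U}g(\mathcal A,d)$. As in WWZ, $\Gamma$ denotes the family of measures

$$R(\mathcal A,U)=\min_{d\in U}\psi\big(g(\mathcal A,d),d(S_1),\dots,d(S_T)\big),$$

with $\psi$ continuous and strictly increasing in its first argument.

### 2.3. Demand Uncertainty Sets

We call $U$ *class-symmetric around $\mu$* if $U-\mu$ is invariant under $G$, and simply *class-symmetric* if this holds with $\mu=0$. WWZ's *part-wise independently symmetric* sets are the class-symmetric sets that are also Cartesian products over the classes. Their *perturbation* sets are the analogue around $\mu$. A single orbit of $G$ is such a product.

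## 3. Robust Measures and the Envelope Index

### 3.1. Definition of the Envelope Index

Let $\mathcal Y$ be the finite set of vectors $y$ with $y_i\in\{p_i-P_r:P_r\le p_i\}$. By Lemma 1 of WWZ, the dual of the profit problem has an optimal solution with $y\in\mathcal Y$. Hence

$$g(\mathcal A,d)=\min_{y\in\mathcal Y}\{d\cdot y+\phi_{\mathcal A}(y)\},\qquad \phi_{\mathcal A}(y)=\sum_jC_j\max_{i:(i,j)\in\mathcal A}(p_i-y_i),\tag{1}$$

where an empty maximum is zero. WWZ's parameter sets $K$ are the orbits of $G$ on $\mathcal Y$, and their DMGI is

$$\delta^K(\mathcal A)=\min_{y\in K}\{\mu\cdot y+\phi_{\mathcal A}(y)\}.$$

Subtracting a constant from $\mu$ on a class changes neither the family of uncertainty sets nor any difference $\delta^K(\mathcal A_1)-\delta^K(\mathcal A_2)$. We therefore normalize $\min_{i\in S_t}\mu_i=0$ for every $t$.

For $1\le j\le|S_t|$, let $v^K_{tj}$ be the sum of the $j$ smallest entries in class $t$ of any $y\in K$. The *envelope index* is the value of a linear program:

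$$\hat\delta^K(\mathcal A)=\min\Big\{\sum_{K'}\lambda_{K'}\delta^{K'}(\mathcal A):\ \lambda\ge0,\ \sum_{K'}\lambda_{K'}=1,\ \sum_{K'}\lambda_{K'}v^{K'}\le v^K\Big\}.\tag{2}$$

### 3.2. An Exact Comparison of Designs

Proofs are collected in Appendix A.

**Theorem 1.** *Fix $\mu$, designs $\mathcal A_1,\mathcal A_2$, and $R\in\Gamma$. The following are equivalent.*

*(a) $R(\mathcal A_1,U)\ge R(\mathcal A_2,U)$ for every $U$ that is class-symmetric around $\mu$.*

*(b) The same inequality holds for every part-wise independently symmetric perturbation set around $\mu$.*

*(c) $\hat\delta^K(\mathcal A_1)\ge\hat\delta^K(\mathcal A_2)$ for every $K$.*

*Moreover, with the supremum over either family of sets,*

$$\sup_U\,[R^g(\mathcal A_2,U)-R^g(\mathcal A_1,U)]=\max_K\,[\hat\delta^K(\mathcal A_2)-\hat\delta^K(\mathcal A_1)].$$

By (2), if $\delta^K(\mathcal A_1)\ge\delta^K(\mathcal A_2)-\theta$ for all $K$, then the same is true of $\hat\delta$. The case $\theta=0$ recovers WWZ's sufficient condition.

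From now on there are two classes, $H$ and $L$, with $\Delta=P_H-P_L>0$, and $\mu=0$. A vector $y\in\mathcal Y$ corresponds to the sets $X=\{i:y_i<p_i\}$ and $Y=\{i\in H:y_i=0\}$, so (1) becomes

$$g(\mathcal A,d)=\min_{Y\subseteq X\cap H}\big\{P_L[C(N(X))+d(X^c)]+\Delta[C(N(Y))+d(H\setminus Y)]\big\}.\tag{3}$$

We say that $X$ has *counts* $(a,b)$ if it contains $a$ high and $b$ low products. The DMGI is then

$$\delta(a,b,c)=\min\big\{P_L\,C(N(X))+\Delta\,C(N(Y)):\ X\text{ has counts }(a,b),\ Y\subseteq X\cap H,\ |Y|=c\big\}.$$

Let $s(d)=\min_X\{C(N(X))+d(X^c)\}$ be the maximum sales in units. Let $d^H$ be $d$ with the low demands set to zero. Then

$$g(\mathcal A,d)=P_L\,s(d)+\Delta\,s(d^H).\tag{4}$$

Indeed, every plan earns $P_L$ times its total sales plus $\Delta$ times its high sales, which gives "$\le$". Dropping the constraint $Y\subseteq X$ in (3) gives "$\ge$".

Let $U_{a,b}$ be the orbit of demand vectors that equal $\sum_jC_j$ on a set with counts $(a,b)$ and vanish elsewhere. By (4),

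$$R^g(\mathcal A,U_{a,b})=\delta(a,b,a).\tag{5}$$

WWZ's necessary condition compares exactly these values.

**Example 1 (the sufficient condition is not necessary).** Products 1, 2, 3 are high, product 4 is low, and there are four unit plants. In $\mathcal A_1$, product $i$ is joined only to plant $i$. Design $\mathcal A_2$ also joins product 2 to plant 3 and product 3 to plant 2.

In both designs, the smallest neighborhood of $j$ high products has size $j$, and the low product is separate. By (4) the designs have the same worst-case profit on every orbit, hence the same performance on every class-symmetric set. Yet $\delta(2,0,1)$ equals $2P_L+\Delta$ for $\mathcal A_1$, and the larger value $\min\{3P_L+\Delta,\,2P_L+2\Delta\}$ for $\mathcal A_2$.

**Example 2 (the necessary condition is not sufficient).** There are three unit plants, one high product with $P_H=2$, and one low product with $P_L=1$. In $\mathcal A_1$ both products are joined to plants 1 and 2. In $\mathcal A_2$ the high product is joined to plant 1 and the low product to plants 2 and 3.

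At $(a,b)=(1,0),(0,1),(1,1)$, the values $\delta(a,b,a)$ are $4,2,4$ for $\mathcal A_1$ and $2,2,4$ for $\mathcal A_2$. Yet with high demand 1 and low demand 2, $\mathcal A_1$ earns 3 and $\mathcal A_2$ earns 4.

## 4. Worst-Case Performance of the Evenly Spaced Chain

Let $m=n$ and $C_j=1$. There are $h$ high products and $l=n-h$ low products, with $1\le h\le n-1$. An ordering of the products around the cycle $\mathbb Z_n$ is described by a *word* $w\in\{0,1\}^n$ with $h$ ones, which mark the high products.

For $2\le k\le n$, the $k$-chain $\mathcal L_k(w)$ joins the product at position $i$ to plants $i,\dots,i+k-1$. The long chain is $k=2$. We write $\delta_w$ for the index of $\mathcal L_k(w)$.

An integer sequence $e\in\mathbb Z^n$ with sum $h$ is *maximally even* if every window $I$ of its periodic extension satisfies

$$\big|e(I)-|I|h/n\big|<1.$$

The sequence $e_i=\lceil ih/n\rceil-\lceil(i-1)h/n\rceil$ has this property, and it is the only one up to rotation. To see uniqueness, put the origin where the partial sum minus $ih/n$ is smallest; the partial sums must then equal $\lceil ih/n\rceil$.

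We call $\mathcal L_k(e)$ the *evenly spaced chain*. For $n=8$ and $h=3$ its word is HLHLLHLL. For $h=n/2$ and $k=2$ it is WWZ's alternate long chain.

### 4.1. Optimality of the Evenly Spaced Chain

**Theorem 2.** *Let $h\le n/k$. For every word $w$, every class-symmetric set $U$ and every $R\in\Gamma$,*

$$R(\mathcal L_k(e),U)\ge R(\mathcal L_k(w),U).$$

The proof reproduces each bottleneck of the evenly spaced chain inside an arbitrary chain. For $X\subseteq\mathbb Z_n$, let

$$\rho(X)=|\{i\in X:i+1\notin X\}|.$$

This is the number of *arcs* (maximal cyclic intervals) of $X$, except that $\rho(\mathbb Z_n)=0$. An arc of length $t$ has at most $t+k-1$ neighboring plants, and

$$|N(X)|=\min_{Z\supseteq X}\{|Z|+(k-1)\rho(Z)\}.\tag{6}$$

The minimum is attained by filling all gaps of $X$ shorter than $k-1$. For $k=2$ we have $|N(X)|=|X|+\rho(X)$.

Thus we must match the counts of a set without using more arcs. For a single arc, averaging suffices. For several arcs the difficulty is to keep them disjoint, and the next lemma handles this. For $r\ge1$ and $0\le\ell\le n$, define

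$$\mathcal F(\ell,r)=\{X\subseteq\mathbb Z_n:|X|=\ell,\ \rho(X)\le r\},\qquad M_x(\ell,r)=\max_{X\in\mathcal F(\ell,r)}x(X).$$

**Lemma 1.** *Let $x,e\in\mathbb Z^n$ have the same sum, with $e$ maximally even. Then $M_x(\ell,r)\ge M_e(\ell,r)$ for all $\ell$ and $r$.*

Allowing arbitrary integers makes an induction possible. We first flatten $x$ to a binary word, and then pass to the shorter sequence of its run lengths.

**Lemma 2.** *For every word $w$ and every set $X$, there is a set $X'$ with $\rho(X')\le\rho(X)$ whose counts in $w$ equal the counts of $X$ in $e$.*

### 4.2. Minimax Regret for Every Product Mix

When $h>n/2$, some high products must be adjacent, and even spacing can lose. The *regret* of a long chain is its largest shortfall against a long chain chosen with knowledge of the uncertainty set:

$$\operatorname{Reg}(w)=\sup_{U\text{ class-symmetric}}\ \max_{w'}\ \big[R^g(\mathcal L_2(w'),U)-R^g(\mathcal L_2(w),U)\big].$$

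**Theorem 3.** *Let $k=2$ and $1\le h\le n-1$. Then*

$$\operatorname{Reg}(e)=\min_w\operatorname{Reg}(w)=\begin{cases}0,&\text{if } h\le n/2,\ h=n-1,\text{ or }(n,h)\in\{(5,3),(7,4)\},\\ \min\{P_L,\,P_H-P_L\},&\text{otherwise.}\end{cases}$$

*Fix any $R\in\Gamma$. In the first case, the evenly spaced chain is optimal among long chains for every class-symmetric set. If $h\le n/2$, it is the only such chain up to rotation. In the second case, no long chain is optimal for all part-wise independently symmetric sets.*

The regret does not grow with $n$. The uniqueness statement shows that keeping high products apart is not enough. For instance, HLHLHLLL is strictly worse than HLHLLHLL on some uncertainty set and never better.

The smallest failure is $n=6$, $h=4$. Let two high and two low products have large demand and the others none. In HHLHHL these products can form the arc LHHL, and the profit is $5P_L+3\Delta$. The word HHHLHL has no such placement, and its worst-case profit is larger by $\min\{P_L,\Delta\}$.

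The second case of Theorem 3 follows from two matching bounds.

**Proposition 1.** *If $k=2$ and $n/2<h\le n-2$, then $\delta_w(a,b,c)\le\delta_e(a,b,c)+\min\{P_L,\Delta\}$ for all $w$ and all $(a,b,c)$.*

**Proposition 2.** *Suppose also that $(n,h)\notin\{(5,3),(7,4)\}$. For every $w$ there are $w'$ and $(a,b)$ with $\delta_{w'}(a,b,a)\ge\delta_w(a,b,a)+\min\{P_L,\Delta\}$.*

## 5. Expected Profit of the Evenly Spaced Chain

We keep the system of Section 4. Two distributions with densities $f_H,f_L$, relative to a common measure, are *likelihood-ratio ordered* if $f_H(y)f_L(x)-f_H(x)f_L(y)$ is nonnegative for all $x<y$, or nonpositive for all $x<y$. Examples are two equal distributions, two Poisson distributions, and two exponential distributions.

**Theorem 4.** *Let $2\le k\le n$ and $1\le h\le n-1$. Suppose demands are independent and nonnegative, with distribution $F_H$ for high products and $F_L$ for low products. If $F_H$ and $F_L$ are likelihood-ratio ordered, then for every word $w$,*

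$$\mathbb E\,g(\mathcal L_k(e),d)\ge\mathbb E\,g(\mathcal L_k(w),d).$$

Under these assumptions, the exceptions of Theorem 3 disappear. By conditioning, the theorem also covers correlated demands that satisfy its hypotheses given a common random factor.

## 6. Concluding Remarks

For two margins and class-symmetric uncertainty, one explicit ordering solves the minimax regret problem among long chains for every product mix. Theorem 1 answers WWZ's question about exact comparisons in general systems.

Theorems 2–4 compare chains with chains. They make no claim against other sparse designs, and WWZ show that two disjoint chains can beat the alternate chain. We have not determined the worst-case regret of $k$-chains with $k\ge3$ and $h>n/k$, or the best ordering with three or more margins. We also do not know how far the likelihood-ratio assumption in Theorem 4 can be weakened.

## Appendix A: Proofs

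### Proof of Theorem 1

By the normalization of $\mu$, the orbit $\{\mu+\epsilon_\sigma:\sigma\in G\}$ lies in $\mathbb R^n_+$ exactly when $\epsilon\ge0$. Let $\epsilon_{t(j)}$ be the $j$-th largest entry of $\epsilon$ in class $t$, with $\epsilon_{t(|S_t|+1)}=0$. Put $\eta_{tj}=\epsilon_{t(j)}-\epsilon_{t(j+1)}$. As $\epsilon$ ranges over $\mathbb R^n_+$, so does $\eta$.

The rearrangement inequality and summation by parts give $\min_\sigma\epsilon_\sigma\cdot y=\eta\cdot v^K$ for $y\in K$. By (1), the worst-case profit on the orbit is therefore

$$F_{\mathcal A}(\eta)=\min_K\{\delta^K(\mathcal A)+\eta\cdot v^K\}.$$

Linear programming duality applied to (2) gives

$$\hat\delta^K(\mathcal A)=\max_{\eta\ge0}\{F_{\mathcal A}(\eta)-\eta\cdot v^K\}.$$

Hence $F_{\mathcal A}(\eta)\le\hat\delta^K(\mathcal A)+\eta\cdot v^K\le\delta^K(\mathcal A)+\eta\cdot v^K$ for every $K$, and so

$$F_{\mathcal A}(\eta)=\min_K\{\hat\delta^K(\mathcal A)+\eta\cdot v^K\}.$$

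The last two displays show, for each real $\theta$, that $F_{\mathcal A_1}\ge F_{\mathcal A_2}-\theta$ everywhere if and only if $\hat\delta^K(\mathcal A_1)\ge\hat\delta^K(\mathcal A_2)-\theta$ for all $K$.

Every class-symmetric set is a union of orbits, and each orbit belongs to the family in (b). This proves the formula for the supremum. Class totals are constant on an orbit, so on an orbit $R$ is a strictly increasing function of $F_{\mathcal A}$. Taking $\theta=0$ gives (b)⇒(c)⇒(a), and (a)⇒(b) is immediate. □

### Two facts about arcs

**(A1)** The value of $\rho$ does not increase when we add an element adjacent to the set, or delete an element that has a neighbor outside it. Hence any member of $\mathcal F(\ell,r)$ can be grown or shrunk to a member of $\mathcal F(\ell',r)$, for any $\ell'$.

**(A2)** The family $\mathcal F(\ell,r)$ is connected under exchanges of one element. For $\ell<n$, the family $\mathcal F(\ell,r)\cup\mathcal F(\ell+1,r)$ is connected under insertions and deletions of one element.

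To prove (A2), *slide* an arc by one position. This exchanges one element and does not increase $\rho$. Slides merge all arcs into one, and then move that arc anywhere. A slide can be carried out with the insertion first or with the deletion first, and by (A1) the intermediate set has no more arcs than the original. Finally, an arc of length $\ell$ extends to one of length $\ell+1$. □

For a binary word $x$ with $l\ge1$ zeros, the *runs* are the $l$ possibly empty strings of ones between consecutive zeros. Let $\gamma(x)\in\mathbb Z^l$ be the cyclic sequence of their lengths.

### Proof of Lemma 1

We use induction on $n$. The cases $\ell\in\{0,n\}$ are trivial. Adding an integer to all entries of $x$ and $e$ preserves the claim, so assume that the common sum satisfies $0\le h<n$. If $h=0$, then $e=0$, and averaging over the $n$ arcs of length $\ell$ gives $M_x(\ell,r)\ge0$. This covers $n=1$. Now let $0<h<n$, so that $e$ is binary.

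*Step 1: clipping.* Suppose $x$ has sum less than $n\kappa$, where $\kappa$ is an integer. We construct $x'\in\mathbb Z^n$ with the same sum such that

$$\min\{x_i,\kappa\}\le x'_i\le\kappa\quad\text{for all }i,\qquad M_{x'}\le M_x .$$

Put $Q_i=\max_{t\ge0}\sum_{j=i-t+1}^i(x_j-\kappa)$. This is finite, nonnegative and periodic, and $Q_i=(Q_{i-1}+x_i-\kappa)^+$. Define

$$x'_i=x_i+Q_{i-1}-Q_i=\min\{\kappa,\ x_i+Q_{i-1}\}.$$

The sum and the entrywise bounds are as required. Also, $x'_i<\kappa$ implies $Q_i=0$.

Let $X$ attain $M_{x'}(\ell,r)$, with $0<\ell<n$. Whenever an arc $[u,v]$ of $X$ has $x'_{u-1}=\kappa$, slide it back by one position. This does not decrease $x'(X)$. The process ends, because some entry of $x'$ is below $\kappa$, and each slide either merges two arcs or brings an arc closer to the preceding such entry. At the end, every arc has $Q_{u-1}=0$, so

$$x'([u,v])=x([u,v])-Q_v\le x([u,v]).$$

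Thus $M_{x'}\le M_x$.

*Step 2: reduction to binary words.* Clip $x$ with $\kappa=1$ to obtain $x'\le1$. Then clip $-x'$ with $\kappa=0$, and call the result $-x''$. We have $0\le x''_i\le\max\{x'_i,0\}\le1$. Taking complements shows that $M_{-z}(\ell,r)=M_z(n-\ell,r)-h$ for every $z$ with sum $h$. Hence $M_{x''}\le M_{x'}\le M_x$, and we may assume that $x$ is binary.

*Step 3: the run lengths of $e$ are maximally even.* Let $l=n-h$, and suppose $t$ consecutive runs of $e$ have total length $D$. They span a window of length $D+t-1$ with $t-1$ zeros, and one of length $D+t+1$ with $t+1$ zeros. Since $e$ is maximally even,

$$(D+t-1)\,l/n<t<(D+t+1)\,l/n .$$

This rearranges to $|D-th/l|<1$.

*Step 4: induction.* Let $X$ attain $M_e(\ell,r)$, and let it contain $a$ ones and $b$ zeros of $e$. An arc of $X$ with $b'$ zeros has its ones in at most $b'+1$ consecutive runs. So the ones of $X$ lie in runs indexed by a set $I\subseteq\mathbb Z_l$ with $\rho(I)\le r$ and $|I|\le b+r$. By (A1), enlarge $I$ to size $t=\min\{b+r,l\}$. Since $l<n$, Step 3 and the induction hypothesis give

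$$a\le M_{\gamma(e)}(t,r)\le M_{\gamma(x)}(t,r).$$

Take an index set that attains the right side, and split it into exactly $\min\{r,t\}$ nonempty intervals. For each interval, take the corresponding runs of $x$ and the zeros between them. The union $X'$ has $\rho(X')\le r$, at least $a$ ones, and $t-\min\{r,t\}\le b$ zeros.

Use (A1) to grow or shrink $X'$ to size $\ell=a+b$. Growing keeps at least $a$ ones. Shrinking keeps at most $b$ zeros, and so also leaves at least $a$ ones. Hence $M_x(\ell,r)\ge a$. □

### Proof of Lemma 2

If $\rho(X)=0$, take $X'=X$. Otherwise apply Lemma 1 to $(w,e)$ and to $(-w,-e)$. This shows that $\mathcal F(|X|,\rho(X))$ contains a set with $w$-sum at least $e(X)$, and a set with $w$-sum at most $e(X)$. Join them by (A2). Each exchange changes the $w$-sum by at most one, so some set on the path has $w$-sum exactly $e(X)$. □

### Proof of Theorem 2

Let $(X,Y)$ attain $\delta_e(a,b,c)$, and let $Z\supseteq X$ attain the minimum in (6). By Lemma 2, there is a set $Z'$ in $w$ with the counts of $Z$ and with $\rho(Z')\le\rho(Z)$. Choose $X'\subseteq Z'$ with counts $(a,b)$, and let $Y'$ consist of any $c$ high products of $X'$. By (6), $|N(X')|\le|N(X)|$.

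Any $k$ consecutive positions of $e$ contain fewer than $kh/n+1\le2$ high products. So no plant serves two high products, and $|N(Y)|=kc\ge|N(Y')|$. Therefore $\delta_w\le\delta_e$, and Theorem 1 applies. □

### Proof of Proposition 1

Here $l\ge2$, and every run of $e$ has length $q$ or $q+1$, where $q=\lfloor h/l\rfloor\ge1$. Call the arcs of $X\cap H$ the *blocks* of $X$. Let $\tau_s(X)$ be the total size of the $s$ largest blocks, or of all blocks if there are fewer than $s$. We use $\tau_s$ in the same way for a list of numbers. There is a set $Y\subseteq X\cap H$ with $|Y|=c$ and $\rho(Y)\le s$ exactly when $c\le\tau_s(X)$.

The cost of a pair $(X,Y)$ in the index is

$$P_L(a+b)+\Delta c+P_L\,\rho(X)+\Delta\,\rho(Y).$$

Fix a set $X$ with counts $(a,b)$ in $e$, and let $r=\rho(X)$. It suffices to find sets $X_0,X_1$ with counts $(a,b)$ in $w$ such that

$$\rho(X_j)\le r+1-j,\qquad \tau_{s+j}(X_j)\ge\tau_s(X)\quad\text{for all }s\qquad(j=0,1).\tag{7}$$

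Then $X_0$ raises the cost by at most $P_L$, and $X_1$ raises it by at most $\Delta$.

We use the following counting fact.

**(C)** Let $x$ be a list of $t$ numbers from $\{q,q+1\}$, with sum $a_0$. Let $x'$ be a list of at most $t+j$ nonnegative integers, with sum at least $a_0$. Then $\tau_{s+j}(x')\ge\tau_s(x)$ for $s\le t$.

To see this, pad $x'$ with zeros to length $t+j$. If its $(s+j)$-th largest entry exceeds $q$, then $\tau_{s+j}(x')\ge s(q+1)\ge\tau_s(x)$. Otherwise its $t-s$ smallest entries are at most $q$, so $\tau_{s+j}(x')\ge a_0-(t-s)q\ge\tau_s(x)$.

If $X$ is empty or the whole cycle, take $X_0=X_1=X$ and use (C). From now on $r\ge1$.

*Step 1: at most one partial block.* A block is *partial* if it is not a whole run. It then has an end next to a high product outside $X$. Given two partial blocks, delete an element at such an end of the smaller one, and add an element at such an end of the larger one. Break ties arbitrarily.

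This preserves the counts, does not increase $\rho$, and does not decrease any $\tau_s$. It strictly increases the sum of the squared block sizes. We may therefore assume that the high products of $X$ consist of:

- $t$ whole runs, indexed by $I\subseteq\mathbb Z_l$, of total size $a_0$;
- one partial block of size $p=a-a_0\le q$, where $p=0$ means that there is none.

For $s\le t$, the value $\tau_s(X)$ is determined by the whole runs. For $s>t$ it equals $a$.

*Step 2: choosing the low products.* Consider the cycle of length $2l$ whose vertices are alternately the runs and the low products. For a set $J$ of runs and a set $B$ of low products, let $\rho(J,B)$ be the value of $\rho$ for $J\cup B$ in this cycle. Let $X(J,B)$ be the corresponding set of products. In any word, $\rho(X(J,B))\le\rho(J,B)$, with equality if no run is empty.

Let $\nu_J(\lambda)$ be the number of runs of $J$ adjacent to the low product $\lambda$. Counting vertices and edges gives

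$$\rho(J,B)=|J|+|B|-\sum_{\lambda\in B}\nu_J(\lambda).$$

Exactly $|J|-\rho(J)$ low products have $\nu_J=2$, and exactly $2\rho(J)$ have $\nu_J=1$. The $b$ largest values of $\nu_J$ thus sum to $\min\{2b,\ b+|J|-\rho(J),\ 2|J|\}$, and

$$\min_{|B|=b}\rho(J,B)=\max\big\{\rho(J),\ \big||J|-b\big|\big\}.\tag{8}$$

If $J'=J\cup\{i\}$, then a single $B$ attains this minimum for both $J$ and $J'$. Indeed, $\nu_{J'}-\nu_J\in\{0,1\}$, so sorting by $\nu_J+\nu_{J'}$ sorts both functions.

Call $J$ *admissible* if the right side of (8) is at most $r$. By (A1), deleting or completing the partial block of $X$ does not increase $\rho$. Hence $I$ is admissible. If $p>0$, then $I$ together with the run of the partial block is also admissible.

Write $\gamma=\gamma(w)$, and call $\gamma(J)$ the *weight* of $J$. The sequence $\gamma(e)$ is maximally even by Step 3 of the proof of Lemma 1. Applying that lemma to $\pm\gamma$ gives admissible sets with

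$$|J_0|=|J_1|=t,\qquad \gamma(J_0)\le a_0\le\gamma(J_1).$$

If $p>0$, it also gives an admissible set $J_2$ with $|J_2|=t+1$ and $\gamma(J_2)>a$.

*Step 3: construction of $X_0$.* Suppose first that some admissible $t$-set has weight at least $a$. Join $J_0$ to it by (A2), and let $J$ be the first set on the path with weight at least $a$. Either $\gamma(J)=a$, or the excess $\gamma(J)-a$ is less than the length of the run just inserted. Take $B$ optimal in (8), and remove the excess from one end of that run in $X(J,B)$. The resulting set $X_0$ has counts $(a,b)$, at most $t$ blocks, and $\rho(X_0)\le r+1$.

Otherwise $a_0\le\gamma(J_1)<a$. Put $p'=a-\gamma(J_1)$, so that $0<p'\le p\le q$. The set $X$ misses $l-t-1$ whole runs of $e$. Therefore the $l-t$ runs of $w$ outside $J_1$ have total length

$$h-a+p'\ge(l-t-1)q+p'\ge(l-t)p'.$$

One of them has length at least $p'$. With $B$ optimal, add $p'$ consecutive products of this run to $X(J_1,B)$. The resulting set $X_0$ has counts $(a,b)$ and $\rho(X_0)\le r+1$. It has at most $t$ blocks of total size at least $a_0$, and one further block.

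In both cases (C) gives (7) for $s\le t$. For $s>t$ we have $\tau_s(X_0)=a$.

*Step 4: construction of $X_1$.* Choose $t'\in\{t-1,t\}$ with $0\le t'<l$ such that both $t'$ and $t'+1$ are within $r$ of $b$. If $p>0$, take $t'=t$. If $p=0$, such a choice exists because $r\ge1$, $|t-b|\le r$ and $0\le b\le l$.

All members of $\mathcal F(t',r)\cup\mathcal F(t'+1,r)$, formed in $\mathbb Z_l$, are admissible. This family contains $J_0$, of weight at most $a$. It also contains a set of weight at least $a$, namely $J_1$ if $p=0$ and $J_2$ if $p>0$. By (A2), it contains sets $J$ and $J'=J\cup\{i\}$ with

$$\gamma(J)\le a\le\gamma(J').$$

Take $B$ optimal for both. Form $X_1$ by adding to $X(J,B)$ the first $a-\gamma(J)$ products of run $i$, counted from one end. Use an end adjacent to a member of $B$ if there is one.

If there is such an end, $X_1$ arises by growing $X(J,B)$ as in (A1). If there is none, $X_1$ arises by shrinking $X(J',B)$ as in (A1). Thus $\rho(X_1)\le r$. The set $X_1$ has counts $(a,b)$ and at most $t+1$ blocks. Fact (C) with $j=1$ gives (7) for $s\le t$, and $\tau_{s+1}(X_1)=a$ for $s>t$. □

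### Proof of Proposition 2

*Case 1: $\gamma(w)$ is not a rearrangement of $\gamma(e)$.* By (C), $\tau_s(\gamma(w))\ge\tau_s(\gamma(e))$ for all $s\le l$, so the inequality is strict for some $s$. Put $a=\tau_s(\gamma(w))$. In $w$, some $a$ high products form at most $s$ arcs. In $e$, any $a$ high products form at least $s+1$ arcs. Hence $\delta_e(a,0,a)\ge\delta_w(a,0,a)+P_H$, and we take $w'=e$.

*Case 2: $\gamma(w)$ is a rearrangement of $\gamma(e)$.* Let $a=\lceil h/l\rceil\ge2$. The word $w$ contains the arc $LH^aL$, so

$$\delta_w(a,2,a)\le P_L(a+3)+\Delta(a+1).$$

It suffices to find a word $w'$ containing none of $LH^aL$, $LLH^a$ and $H^aLL$. In such a word, every set $X$ with counts $(a,2)$ has $\rho(X)\ge2$ or $\rho(X\cap H)\ge2$. Both quantities are at least one, since $X$ is a proper subset containing a high product. The required gap follows.

If $h\ge l+2$, take $\gamma(w')=(h-l+1,1,\dots,1)$. Since $(h-l)(l-1)\ge l$, we have $h/l\le h-l$, and so $a\le h-l$. Thus no run of $w'$ is empty or has length $a$.

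If $h=l+1$, then $a=2$, and $l\ge4$ by the excluded cases. Take $\gamma(w')=(3,1,0,1,\dots,1)$, of length $l$. No run has length two, and the run of length three is not next to the empty run. □

### Proof of Theorem 3

*The second case.* Proposition 1 and Theorem 1 give $\operatorname{Reg}(e)\le\min\{P_L,\Delta\}$. Proposition 2 and (5) give $\operatorname{Reg}(w)\ge\min\{P_L,\Delta\}$ for every $w$. The sets $U_{a,b}$ are single orbits, so they are part-wise independently symmetric, and on them every $R\in\Gamma$ ranks designs as $R^g$ does. Hence no long chain is always optimal.

*The case $h\le n/2$.* Optimality is Theorem 2. If $w$ is not a rotation of $e$, it has a proper arc with counts $(a,b)$ such that $|a-(a+b)h/n|\ge1$. In $e$, every set with these counts has at least two arcs, and its high products have $2a$ neighboring plants. Thus $\delta_e(a,b,a)\ge\delta_w(a,b,a)+P_L$, and $w$ is strictly worse on $U_{a,b}$.

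*The case $h=n-1$.* There is only one word up to rotation.

*The cases $(5,3)$ and $(7,4)$.* We show that $\delta_w\le\delta_e$. The word $e$ has exactly one adjacent pair of high products, and every word has at least one. Let $(X,Y)$ attain $\delta_e(a,b,c)$. If $Y$ does not contain the pair, then $|N(Y)|=2c$, and the proof of Theorem 2 applies.

Otherwise $\rho(Y)=c-1$ and $a\ge2$. It suffices to find a set $X'$ in $w$ that has counts $(a,b)$, satisfies $\rho(X')\le\rho(X)$, and contains two adjacent high products. This is immediate if $X$ is the whole cycle. It is also immediate if $b=0$, because then $\rho(X)\ge a-1$. In the word $H^hL^l$, a single arc always works.

Up to rotation and reflection, only two words other than $e$ remain, both with $n=7$. The table gives a suitable single arc in each.

| Counts | (2,1) | (2,2) | (3,1) | (3,2) | (3,3) | (4,1) | (4,2) |
|---|---|---|---|---|---|---|---|
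| HHLHHLL | HHL | LHHL | HHLH | LHHLH | LLHHLH | HHLHH | HHLHHL |
| HHHLHLL | HHL | LLHH | HHHL | LHHHL | LLHHHL | HHHLH | HHHLHL |

The only counts left are $(2,3)$. In $e=$ HHLHLHL, the adjacent pair and the three low products form two arcs. In each word of the table, add the third low product to the arc listed for $(2,2)$. □

### Proof of Theorem 4

*Step 1: sales are supermodular in transfers of demand.* For $d\ge0$, equation (6) gives

$$d(\mathbb Z_n)-s(d)=\max_X\{d(X)-|X|-(k-1)\rho(X)\}=\min_{Q\in[0,k-1]^n}\sum_i(Q_{i-1}+d_i-1-Q_i)^+.\tag{9}$$

For the second equality, write each positive part as a maximum over a multiplier $x_i\in[0,1]$, and exchange minimum and maximum. The right side becomes

$$\max_{x\in[0,1]^n}\Big\{\sum_ix_i(d_i-1)-(k-1)\sum_i(x_i-x_{i+1})^+\Big\}.$$

The objective at $x$ is the average of its values at the indicators of the level sets of $x$. So the maximum is attained at an indicator, which proves (9).

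For $z\in\mathbb R^n$, put $d^z_i=d_i+z_i-z_{i-1}$. This vector has the same total as $d$. If $d^z\ge0$, substituting $V=z-Q$ in (9) shows that the lost sales at $d^z$ equal

$$\min\Big\{\sum_i(V_i-V_{i-1}+d_i-1)^+:\ 0\le z_i-V_i\le k-1\text{ for all }i\Big\}.$$

We now use the standard argument of Topkis (1978). If $V,V'$ are optimal for $z,z'$, then $V\vee V'$ and $V\wedge V'$ are feasible for $z\vee z'$ and $z\wedge z'$. A convex function of a difference of two coordinates is submodular. Therefore

$$s(d^{z\vee z'})+s(d^{z\wedge z'})\ge s(d^z)+s(d^{z'})\tag{10}$$

whenever the four demand vectors are nonnegative.

*Step 2: a local inequality.* Let $\mathcal W$ be the set of functions $W:\mathbb Z\to\mathbb Z$ with increments $w_i=W(i)-W(i-1)\in\{0,1\}$ and with $W(i+n)=W(i)+h$. It is closed under pointwise maximum and minimum. Let $\Phi(W)$ be the expected profit of $\mathcal L_k(w)$. Let $\chi_i$ be the indicator of the residue class of $i$ modulo $n$. Then $W+\chi_i\in\mathcal W$ exactly when positions $i,i+1$ read LH, and adding $\chi_i$ changes them to HL.

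Suppose $i\not\equiv j$, and $W$, $W+\chi_i$ and $W+\chi_j$ all lie in $\mathcal W$. The pairs $\{i,i+1\}$ and $\{j,j+1\}$ are then disjoint. We claim that

$$\Phi(W+\chi_i+\chi_j)+\Phi(W)\ge\Phi(W+\chi_i)+\Phi(W+\chi_j).\tag{11}$$

Condition on all demands outside the two pairs, and on the unordered demand values within each pair. These data have the same law under all four words. Let $\pi$ and $\pi'$ be the conditional probabilities that the high product receives the larger value in the first and second pair, respectively. Set the probability to $1/2$ in case of a tie. The likelihood-ratio order gives $(2\pi-1)(2\pi'-1)\ge0$.

For $\alpha,\beta\in\{0,1\}$, let $s_{\alpha\beta}$ be the sales when the larger value comes first in the first pair exactly if $\alpha=1$, and in the second pair exactly if $\beta=1$. Swapping the values of a pair is a transfer along one coordinate of $z$. Hence (10) gives $s_{11}+s_{00}-s_{10}-s_{01}\ge0$.

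In the first pair, the larger value comes first with probability $1-\pi$ under LH and with probability $\pi$ under HL. The same holds for the second pair with $\pi'$, independently. So the left side minus the right side of (11), computed for conditional expected sales, is

$$(2\pi-1)(2\pi'-1)(s_{11}+s_{00}-s_{10}-s_{01})\ge0.$$

The same argument applies to $s(d^H)$, where the low demands are zero and a high demand is never the smaller value. Taking expectations and using (4) proves (11).

*Step 3: the global inequality.* Let $V\le W$ be distinct members of $\mathcal W$. Among the indices with $V(i)<W(i)$, choose one minimizing the periodic function $V(i)-ih/n$. If $V(i-1)=V(i)-1$, then $i-1$ is also such an index and has a smaller value. If $V(i+1)=V(i)$, the same is true of $i+1$. Both are impossible, so $V+\chi_i\in\mathcal W$ and $V+\chi_i\le W$. Thus $W$ can be reached from $V$ by single raises within $\mathcal W$.

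Given any $W,W'\in\mathcal W$, take such paths $(W_\alpha)$ and $(W'_\beta)$ from $V=W\wedge W'$ to $W$ and to $W'$. They raise disjoint sets of residues. Hence

$$W_\alpha+W'_\beta-V=W_\alpha\vee W'_\beta\in\mathcal W .$$

Summing (11) over the squares of this grid gives

$$\Phi(W\vee W')+\Phi(W\wedge W')\ge\Phi(W)+\Phi(W').$$

In particular, the pointwise minimum of two maximizers of $\Phi$ is a maximizer.

*Step 4: a minimum over translates.* Let $W$ maximize $\Phi$, and let $i_0$ minimize $W(i)-ih/n$. For $u=0,\dots,n-1$, put $W^u(i)=W(i+u)+v_u$. Here $v_u$ is the least integer such that $W^u(i)\ge ih/n$ for all $i$. Each $W^u$ describes a rotation of the same word, so it is a maximizer.

The minimum of $W^u(i)-ih/n$ lies in $[0,1)$ and is attained at $i\equiv i_0-u$. Consequently,

$$\min_uW^u(i)=\lceil ih/n\rceil\qquad\text{for every }i.$$

By Step 3 this function maximizes $\Phi$, and its increments form the word $e$. □
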